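# A Direct Proof of the Suboptimality Bound between Total and Discounted Return Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reinforcement learning (RL) agents are commonly trained with a discounted Bellman loss and evaluated by their total return. Yin, Wen, Liu and Luo bounded the resulting performance gap by three terms. Their argument expands the loss in the discount factor and then appeals to a suboptimality lemma for the undiscounted loss. We give a self-contained proof that never forms the undiscounted loss. It consists of one identity along a trajectory and one application of the Cauchy–Schwarz inequality. The bound also improves: the fourth-root term disappears, the constant in the loss term drops from $2$ to $\sqrt2$, and the discounting term no longer involves the concentrability coefficient. A family of deterministic environments attains the improved bound exactly.

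## I. Introduction

In episodic RL, a policy is judged by the sum of the rewards it collects. Most value-based algorithms instead fit a function $f$ to the Bellman equation with a discount factor $\gamma<1$, and then follow a greedy policy $\pi_f$ [1]. Total return can therefore be lost in two ways: the fit may be inaccurate, and discounting may misrank trajectories. Example 1 and Table I show the second effect alone.

**Example 1 (delayed payment).** *Fix $M>0$. In state $x_0$, the action $a\in\{+1,-1\}$ pays $-a\gamma M$ and leads to state $x_1^a$. There, either action pays $aM$ and ends the episode. The function $f(x_0,\cdot)=0$, $f(x_1^{\pm},\cdot)=\pm M$ solves the discounted Bellman equation.*

| Action at $x_0$ | Discounted return | Total return |
|:-:|:-:|:-:|
| $+1$ | $0$ | $(1-\gamma)M$ |
| $-1$ | $0$ | $-(1-\gamma)M$ |

*Table I. Both actions are greedy and the loss is zero, yet the second action gives up $2(1-\gamma)M$ of total return.*

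The main theorem of Yin *et al.* [2, Theorem 1] bounds both effects. For bounded rewards, finitely many actions, zero terminal value and $|f|\le M$, it states that

$$
\begin{aligned}
\|V^{\pi^+}-V^{\pi_f}\|_{1,\mu}\le{}& 2L_{\max}\big(\xi(1-\gamma)M\big)^{1/2}\mathcal L(f,\gamma)^{1/4}\\
&+2L_{\max}\big(\xi\mathcal L(f,\gamma)\big)^{1/2}+2L_{\max}\xi^{1/2}(1-\gamma)M .
\end{aligned}\tag{1}
$$

Here $\pi^+$ maximizes the expected total return $V^\pi$, $\mu$ is the state sampling distribution, $\mathcal L(f,\gamma)$ is the discounted Bellman loss, $L_{\max}$ bounds the trajectory length, and $\xi$ is a concentrability coefficient.

The proof in [2] has three stages. It compares $\mathcal L(f,1)$ with $\mathcal L(f,\gamma)$ by a Taylor expansion and two derivative estimates. It then bounds the gap in terms of $\mathcal L(f,1)$, referring to Duan *et al.* [3, Lemma 3.2] for the argument. Finally, it splits a square root into three parts.

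We show that no comparison of losses is needed. **Summing the discounted temporal differences without discount weights recovers the total return, up to the initial value and a remainder of at most $(1-\gamma)M$ per step.** This holds on every trajectory, so the remainder needs no change of measure.

**Contributions:**

(1) **A Direct Proof.** We prove (1) in a few lines from the definitions, with no auxiliary lemma.

(2) **A Stronger Bound.** The same lines remove the first term of (1) and reduce the other two.

(3) **Exact Tightness.** We show that the new bound is attained for every trajectory length and every discount factor.

## II. Background

### A. Related works

The closest work is [2], whose model and notation we adopt. We know of no other proof of (1). That paper also studies terminal state values and reward calibration, which we do not revisit.

Telescoping Bellman residuals is a standard technique when training and evaluation share one objective. A bound of Bertsekas, reviewed and developed by Hansen [4], treats stochastic shortest path problems through the largest residual and the expected time to termination. Xie and Jiang [5] combined telescoping with the Cauchy–Schwarz inequality for discounted returns, and Duan *et al.* [3] did so for a fixed horizon. Hansson and Wahlberg [6] weighted value approximation errors by expected visit counts. Our use of greediness and of visit densities follows [3], [5].

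The effect of planning with a reduced discount factor was studied by Petrik and Scherrer [7] and Jiang *et al.* [8]. Tang *et al.* [9, Lemma 1] expressed the undiscounted value of a policy through its exact discounted values. Identity (3) below is a pathwise form of their formula with an arbitrary function in place of the exact value. Its summands are the shaped rewards of Ng *et al.* [10]. These ingredients are thus known. Our contribution is to use one sum for both the fitting error and the change of objective, and to obtain the sharp bound from it.

### B. Preliminaries

Consider a Markov decision process (MDP) with **state set** $S$, finite **action set** $A$, **transition kernel** $P$, **reward function** $r$ and **discount factor** $\gamma\in(0,1)$. The **terminal states** $\partial S\subset S$ are absorbing, and $S^\circ=S\setminus\partial S$. All functions and policies are measurable.

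Fix an **initial distribution** $\lambda$ on $S^\circ$. The choice in (1) is $\lambda=\mu$. We write $\mathbb E_\pi$ for expectation over the **trajectory** $\tau=(s_0,a_0,s_1,\dots)$ generated by a policy $\pi$ from $s_0\sim\lambda$. Its **length** is $L=\inf\{t:s_t\in\partial S\}$.

The **maximum trajectory length** $L_{\max}$ bounds $L$ almost surely, for all policies and initial states. If $L_{\max}=\infty$, the right side of (1) is infinite (or undefined, if $M$ and the loss both vanish), and there is nothing to prove. We therefore take $L_{\max}<\infty$, except in Remark 3.

With $r_t=r(s_t,a_t,s_{t+1})$, the **total return** is $R(\tau)=\sum_{t=0}^{L-1}r_t$. Its expectation under $\pi$ from the state $s$ is $V^\pi(s)$. An **optimal policy** $\pi^+$ satisfies $V^{\pi^+}\ge V^\pi$ for every $\pi$, so

$$
\|V^{\pi^+}-V^{\pi}\|_{1,\lambda}=\mathbb E_{\pi^+}R(\tau)-\mathbb E_{\pi}R(\tau).
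$$

Let $\mathcal F_M$ be the set of functions $f:S\times A\to[-M,M]$. For $f\in\mathcal F_M$, put

$$
v(s)=\max_{a}f(s,a)\quad (s\in S^\circ),\qquad v(s)=0\quad(s\in\partial S).
$$

A **greedy policy** $\pi_f$ selects only maximizing actions, with any rule for ties. The **Bellman operator** and the **discounted Bellman loss** are

$$
\mathcal Tf(s,a)=\mathbb E_{s'\sim P(\cdot|s,a)}\big[r(s,a,s')+\gamma v(s')\big],\qquad
\mathcal L(f,\gamma)=\mathbb E_\kappa\big[(\mathcal Tf-f)^2\big],
$$

where $\kappa=\mu\times\nu$ is the **sampling distribution** on $S^\circ\times A$.

**Assumption 1 (bounded rewards, zero terminal value).** *The function $r$ is bounded, and $r(s,a,s)=0$ for all $s\in\partial S$ and $a\in A$.*

## III. Analysis of the Performance Gap

The loss is informative only if $\kappa$ covers the pairs that policies visit. We record these visits in the measure

$$
m^\pi(B)=\mathbb E_\pi\sum_{t=0}^{L-1}\mathbf 1\{(s_t,a_t)\in B\},\qquad B\subset S^\circ\times A .
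$$

**Assumption 2 (concentrability).** *For every policy $\pi$, the measure $m^\pi$ has a density $w^\pi\le\xi L_{\max}$ with respect to $\kappa$.*

**Remark 1.** The hypothesis in [2] is $\rho^\pi_{s_0}\le\xi\kappa$, where $\rho^\pi_{s_0}$ is the state-action distribution of $\pi$ started at $s_0$. How the time steps are combined is not specified there, and each natural reading implies Assumption 2. If $\rho^\pi_{s_0}$ is the law at each single step, as in [3], sum over the at most $L_{\max}$ steps. If it is the visit measure divided by $L_{\max}$ or by the expected length, multiply by that divisor. In either case, then average over $s_0\sim\lambda$.

Let $\ell=\sup_\pi\mathbb E_\pi L\le L_{\max}$ be the largest expected trajectory length.

**Theorem 1 (suboptimality).** *Under Assumptions 1 and 2, every $f\in\mathcal F_M$ satisfies*

$$
\|V^{\pi^+}-V^{\pi_f}\|_{1,\lambda}\le L_{\max}\sqrt{2\xi\,\mathcal L(f,\gamma)}+2(\ell-1)(1-\gamma)M. \tag{2}
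$$

*In particular, taking $\lambda=\mu$, inequality (1) holds even with its first term deleted.*

*Proof.* Put $e=\mathcal Tf-f$. Since $v(s_L)=0$, every trajectory satisfies

$$
R(\tau)=v(s_0)+\sum_{t=0}^{L-1}\big[r_t+\gamma v(s_{t+1})-v(s_t)\big]+(1-\gamma)\sum_{t=1}^{L-1}v(s_t). \tag{3}
$$

The $t$-th bracket is present exactly when $s_t\in S^\circ$. Given $(s_t,a_t)$, its mean is $\mathcal Tf(s_t,a_t)-v(s_t)\le e(s_t,a_t)$, with equality if $a_t$ is greedy. The last term of (3) has absolute value at most $(L-1)(1-\gamma)M$. Taking expectations under $\pi^+$ and $\pi_f$ and subtracting, we obtain

$$
\|V^{\pi^+}-V^{\pi_f}\|_{1,\lambda}\le\mathbb E_\kappa\big[(w^{\pi^+}-w^{\pi_f})\,e\big]+2(\ell-1)(1-\gamma)M .
$$

Each density satisfies $0\le w^\pi\le\xi L_{\max}$ and $\mathbb E_\kappa w^\pi=\mathbb E_\pi L\le L_{\max}$. Hence

$$
\mathbb E_\kappa\big[(w^{\pi^+}-w^{\pi_f})^2\big]\le\xi L_{\max}\,\mathbb E_\kappa\big[w^{\pi^+}+w^{\pi_f}\big]\le2\xi L_{\max}^2 .
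$$

As $\mathbb E_\kappa[e^2]=\mathcal L(f,\gamma)$, the Cauchy–Schwarz inequality gives (2). The same two facts about $w^\pi$ give $\ell\le\min(1,\xi)L_{\max}\le\xi^{1/2}L_{\max}$. The two terms of (2) are therefore at most the last two terms of (1). ∎

This argument covers all three stages of the earlier proof, including the one taken from [3]. It also separates the two sources of error: **poor coverage amplifies the fitting error, but it does not amplify the error caused by discounting.**

**Remark 2 (the route through the undiscounted loss).** The two derivatives computed in [2] each omit a factor of $2$. As a result, the intermediate estimate

$$
\mathcal L(f,1)-\mathcal L(f,\gamma)\le(1-\gamma)M\sqrt{\mathcal L(f,\gamma)}+\tfrac12(1-\gamma)^2M^2
$$

fails in Example 1 when $\mu(x_0)>1/2$, because there $\mathcal L(f,\gamma)=0$ and $\mathcal L(f,1)=\mu(x_0)(1-\gamma)^2M^2$. That route can be repaired with the triangle inequality $\sqrt{\mathcal L(f,1)}\le\sqrt{\mathcal L(f,\gamma)}+(1-\gamma)M$.

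Even the repaired route cannot yield (2), since it passes through the quantity $2L_{\max}\sqrt{\xi\mathcal L(f,1)}$. In Example 1 started at $x_0$, this equals $4\sqrt{\xi\mu(x_0)}\,(1-\gamma)M$, which diverges as $\nu$ concentrates on one action. For every $\nu$ of full support, (2) gives the exact gap $2(1-\gamma)M$ of Table I.

**Remark 3 (unbounded trajectory length).** Suppose that $L_{\max}=\infty$, but $w^\pi\le C<\infty$ for all $\pi$. Then $\ell\le C$, so $L$ is integrable, and the sums in (3) are dominated by a constant multiple of $L$. The proof applies with $\mathbb E_\kappa[(w^{\pi^+}-w^{\pi_f})^2]\le2C\ell$ and bounds the gap by

$$
\sqrt{2C\ell\,\mathcal L(f,\gamma)}+2(\ell-1)(1-\gamma)M .
$$

## IV. Tightness Analysis

Extending Example 1 to longer trajectories and adding a Bellman residual shows that both terms of (2) can be attained at once.

**Theorem 2 (attainment).** *Let $H\ge1$ be an integer, and let $\gamma\in(0,1)$, $M>0$ and $\varepsilon\ge0$. There is a deterministic MDP satisfying Assumptions 1 and 2, with $L_{\max}=\ell=H$ and $\lambda$ a point mass, in which (2) is an equality for some $f\in\mathcal F_M$ and some greedy policy. The two terms of (2) are $2H\varepsilon$ and $2(H-1)(1-\gamma)M$.*

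*Proof.* The non-terminal states are the initial state $x_0$, at level $0$, and two states $x_t^{\pm}$ at each level $1\le t<H$. From level $t$, the action $a=\pm1$ leads to $x_{t+1}^a$, or to the terminal state if $t=H-1$. Let $\kappa$ be uniform on the $N=4H-2$ non-terminal state-action pairs. No trajectory visits a pair twice, so Assumption 2 holds with $\xi=N/H$.

Set $f(x_0,\cdot)=0$ and $f(x_t^\pm,\cdot)=\pm M$. Let $\tau^+$ and $\tau^-$ be the trajectories from $x_0$ that always play $+1$ and $-1$, respectively. They use disjoint sets of $H$ pairs. Put $e=\pm\varepsilon$ on the pairs of $\tau^\pm$ and $e=0$ elsewhere. For $s\in S^\circ$, define

$$
r(s,a,s')=f(s,a)-\gamma v(s')+e(s,a).
$$

Then $\mathcal Tf-f=e$ and $\xi\mathcal L(f,\gamma)=2\varepsilon^2$, so the terms of (2) have the stated values.

Every action is greedy, so each bracket in (3) equals $e(s_t,a_t)$, and

$$
R(\tau^\pm)=\pm\big[H\varepsilon+(H-1)(1-\gamma)M\big].
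$$

Choose $\pi_f\equiv-1$. Its gap at $x_0$ is at least $R(\tau^+)-R(\tau^-)$, which is the right side of (2). Theorem 1 gives the reverse inequality. ∎

**Remark 4.** Excluding ties would not improve the constants. For $\eta\in(0,1)$, the function $(1-\eta)f(s,a)-\eta Ma$ lies in $\mathcal F_M$ and has $-1$ as its only greedy action. Its loss tends to $\mathcal L(f,\gamma)$ as $\eta\to0$.

## V. Conclusion and Future Work

The suboptimality theorem of Yin *et al.* follows from the trajectory identity (3) and the Cauchy–Schwarz inequality. Bounding the discounting remainder on each trajectory removes the comparison between two Bellman losses and gives a stronger result.

The constants in (2) are optimal when the initial distribution is arbitrary. We have not determined the best constants under the restriction $\lambda=\mu$. Another question is which conditions give a useful bound when some policies never terminate, a case outside the scope of Remark 3.

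## References

[1] R. S. Sutton and A. G. Barto, *Reinforcement Learning: An Introduction*, 2nd ed. MIT Press, 2018.

[2] S. Yin, F. Wen, P. Liu, and T. Luo, "Bridging the gap between total and discounted return maximization in reinforcement learning," arXiv:2407.13279, 2024.

[3] Y. Duan, C. Jin, and Z. Li, "Risk bounds and Rademacher complexity in batch reinforcement learning," in *Proc. ICML*, 2021. arXiv:2103.13883.

[4] E. A. Hansen, "Suboptimality bounds for stochastic shortest path problems," in *Proc. UAI*, 2011. arXiv:1202.3729.

[5] T. Xie and N. Jiang, "Q\* approximation schemes for batch reinforcement learning: A theoretical comparison," in *Proc. UAI*, 2020. arXiv:2003.03924.

[6] A. Hansson and B. Wahlberg, "Occupation-weighted performance bounds for rollout policies in stochastic shortest path problems," arXiv:2605.22965, 2026.

[7] M. Petrik and B. Scherrer, "Biasing approximate dynamic programming with a lower discount factor," in *Advances in Neural Information Processing Systems 21*, 2008, pp. 1265–1272.

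[8] N. Jiang, S. Singh, and A. Tewari, "On structural properties of MDPs that bound loss due to shallow planning," in *Proc. IJCAI*, 2016.

[9] Y. Tang, M. Rowland, R. Munos, and M. Valko, "Taylor expansions of discount factors," in *Proc. ICML*, 2021. arXiv:2106.06170.

[10] A. Y. Ng, D. Harada, and S. Russell, "Policy invariance under reward transformations: Theory and application to reward shaping," in *Proc. ICML*, 1999.
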